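# Comparing Linear, MLP and Kolmogorov-Arnold Attention by Inclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Ranking Distance (MRD) is the worst-case error of a family of attention scores asked to reproduce a ranking of neighbors. Fang et al. (2025) showed that, on a circulant alignment matrix, Kolmogorov-Arnold Attention (KAA) has MRD at most that of MLP-based attention, which has MRD at most that of linear attention. Their argument passes through matrix reductions and extremal problems over permutations. In this paper, we prove the theorem without estimating any distance. The sets of score vectors of the three families are nested, and each inclusion takes a few lines to check. The proof covers every dimension and both versions of MRD used by Fang et al. Separately, we recover all of their numerical bounds and show that, for the version they compute, both inequalities are strict in every dimension $d\ge2$.

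## 1 Introduction

An attentive graph neural network (GNN) weights the neighbors of a node by learned scores (Veličković et al., 2018). The form of the scoring function limits the orders in which those neighbors can appear (Brody et al., 2022). Fang et al. (2025) introduced MRD to measure this limitation. Their main theorem compares three families of scores: linear maps, two-layer ReLU networks, and single-layer Kolmogorov-Arnold networks (KANs).

The theorem is qualitative, but its derivation is quantitative. The linear MRD is bounded from below, the MLP MRD is bounded from above, and the two bounds coincide. This takes two rounds of column operations, a block decomposition, a specially built hidden layer, and a worst-case permutation for each bound. It also requires replacing the ranks in the definition of MRD by raw scores. Two questions remain: whether the comparison needs these estimates, and whether it holds for MRD as originally defined.

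We answer both by comparing the score vectors that the families can produce. The alignment matrix is positive, so a ReLU layer can pass it on unchanged. Each of its rows is singled out by one spline, so KAA can assign arbitrary scores. The three sets are therefore nested, and enlarging a set cannot increase the best achievable error.

This paper makes two contributions:

- We give a short, complete proof of the comparison theorem for both versions of MRD (Section 4.1).
- We rederive the accompanying numerical bounds and strengthen the linear one (Section 4.2 and Appendix A). The proof of the theorem uses none of this material.

## 2 Related Work

### 2.1 Expressive Power of Graph Attention

Brody et al. (2022) distinguished static from dynamic attention and proposed an MLP-based score. The closest work to ours is Fang et al. (2025), whose proof is the only earlier one we know. Their Theorem 1 follows by combining their Propositions 1–3. We remove the need for the first two, which account for most of the work. From the third we keep the observation that their splines detect multiples of $d$, and we drop the explicit indexing of rows by spline coefficients.

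### 2.2 Representation by ReLU Networks and KANs

KANs, which place learnable univariate functions on edges, were proposed by Liu et al. (2024). That ReLU networks represent linear maps exactly is standard; see Petersen and Voigtlaender (2018, Lemma 2.3). Our simplification consists in noticing that this fact already settles the comparison of linear and MLP-based scores.

The appendix borrows further ideas. Alternating targets on collinear points appear in Telgarsky (2015) and in Fang et al. (2025). The latter also bound the MLP error by fitting $d-1$ nodes exactly and giving the rest a constant score. Detecting knots by second differences is familiar from trend filtering (Kim et al., 2009).

## 3 Preliminary

**Alignment Matrix.** We work in the setting of Fang et al. (2025, Appendix A.4). Let $d\ge1$, $N=d^2$ and $[N]=\{1,\dots,N\}$. A central node has $N$ neighbors, and neighbor $j$ is described by row $\mathbf P_j$ of the matrix $\mathbf P\in[N]^{N\times d}$ defined by

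$$\mathbf P_{j,k}\equiv j+k-1 \pmod N. \tag{1}$$

Each row consists of $d$ cyclically consecutive integers, and each column is a permutation of $[N]$.

**Scoring Functions.** The three families consist of the following functions of $x\in\mathbb R^d$:

$$
\begin{aligned}
\mathcal S_{\rm LT}:&\quad \mathrm s(x)=w^\top x, && w\in\mathbb R^d,\\
\mathcal S_{\rm MLP}:&\quad \mathrm s(x)=w^\top\mathrm{ReLU}(\mathbf Wx), && w\in\mathbb R^d,\ \mathbf W\in\mathbb R^{d\times d},\\
\mathcal S_{\rm KAA}:&\quad \mathrm s(x)=\sum_{k,l=1}^d c_{k,l}B^*_l(x_k), && c_{k,l}\in\mathbb R.
\end{aligned}
$$

Here $B_l^*$ is the modified zero-order B-spline of Fang et al., namely the indicator of $(ld-1,ld]$. The *score vector* of $\mathrm s$ is $(\mathrm s(\mathbf P_1),\dots,\mathrm s(\mathbf P_N))$. We write $V(\mathcal S)\subseteq\mathbb R^N$ for the set of score vectors of a family $\mathcal S$.

**Ranking Error.** Let $\Pi\subset\mathbb R^N$ be the set of permutations of $(1,\dots,N)$. For $z\in\mathbb R^N$, let $\mathrm{rk}(z)\in\Pi$ list the ranks of its coordinates, the smallest having rank 1. Ties are broken by any fixed rule. All norms are Euclidean.

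**Definition 1** (Maximum Ranking Distance; Fang et al., 2025)**.** The *rank version* and the *score version* of MRD are

$$
\mathrm{MRD}_{\rm rk}(\mathcal S,\mathbf P)=\max_{y\in\Pi}\inf_{z\in V(\mathcal S)}\|\mathrm{rk}(z)-y\|,
\qquad
\mathrm{MRD}_{\rm sc}(\mathcal S,\mathbf P)=\max_{y\in\Pi}\inf_{z\in V(\mathcal S)}\|z-y\|. \tag{2}
$$

The first is their Definition 3. The second is the quantity computed in their proofs.

## 4 Methodology

### 4.1 Comparison by Inclusion

**Linear and MLP-Based Attention.** We begin with the two families that were previously compared through numerical bounds.

**Proposition 1** (Linear Scores Are MLP Scores)**.** $V(\mathcal S_{\rm LT})\subseteq V(\mathcal S_{\rm MLP})$.

*Proof.* Take $\mathbf W$ to be the identity. The entries of $\mathbf P$ are positive, so $w^\top\mathrm{ReLU}(\mathbf P_j)=w^\top\mathbf P_j$ for all $w$ and $j$. ∎

**Kolmogorov-Arnold Attention.** The KAA family is a linear space, so it is enough to produce the standard basis vectors $e_1,\dots,e_N$.

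**Proposition 2** (KAA Realizes All Scores)**.** $V(\mathcal S_{\rm KAA})=\mathbb R^N$.

*Proof.* Fix $j$. Row $j$ consists of $d$ consecutive residues modulo $d^2$, so $\mathbf P_{j,k}=ld$ for some $k,l\in[d]$. This value occurs only once in column $k$, and $B_l^*$ vanishes at every other integer. Hence $x\mapsto B_l^*(x_k)$ has score vector $e_j$. ∎

The main theorem of Fang et al. follows.

**Theorem 1.** *For every $d\ge1$ and either version of MRD,*

$$0=\mathrm{MRD}(\mathcal S_{\rm KAA},\mathbf P)\le\mathrm{MRD}(\mathcal S_{\rm MLP},\mathbf P)\le\mathrm{MRD}(\mathcal S_{\rm LT},\mathbf P).$$

*Proof.* We have $V(\mathcal S_{\rm LT})\subseteq V(\mathcal S_{\rm MLP})\subseteq\mathbb R^N=V(\mathcal S_{\rm KAA})$, and the infima in Formula 2 cannot increase when the set grows. For KAA, the choice $z=y$ gives error zero. ∎

**Non-Degeneracy.** Fang et al. state their theorem under unspecified non-degeneracy conditions. For their matrix, none is needed.

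The proof also applies to other matrices. When $d\ge2$, Proposition 1 holds for every real matrix, since $w^\top x=\mathrm{ReLU}(w^\top x)-\mathrm{ReLU}(-w^\top x)$. Theorem 1 therefore holds whenever each row has a spline $B_l^*(x_k)$ that is nonzero on that row alone.

Some condition on the matrix is necessary. On $-\mathbf P$, all KAA scores vanish, whereas a small positive multiple of $(1,\dots,N)$ is a linear score vector closer than $0$ to every $y\in\Pi$.

### 4.2 Size of the Gaps

The numerical bounds are no longer needed for Theorem 1, but they show how far apart the families are. Put

$$Q_r=\sum_{j=1}^r\Big(j-\frac{r+1}2\Big)^2=\frac{r^3-r}{12}.$$

**Proposition 3** (Error of Linear Scores)**.** *For $d\ge2$,*

$$\mathrm{MRD}_{\rm sc}(\mathcal S_{\rm LT},\mathbf P)^2>Q_N.$$

This improves the lower bound $Q_N-Q_{d-1}$ in Proposition 1 of Fang et al. Their derivation bounds a max–min from below by a min–max, which is not valid in general. Appendix A.1 avoids that step by exhibiting one vector orthogonal to all linear scores.

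**Proposition 4** (Error of MLP Scores)**.** *For $d\ge2$,*

$$Q_{N-d}-Q_{d-1}\le\mathrm{MRD}_{\rm sc}(\mathcal S_{\rm MLP},\mathbf P)^2\le Q_N-Q_{d-1}.$$

Since $12Q_{d-1}=d^3-3d^2+2d$, these are exactly the bounds in their Proposition 2. We prove them in Appendices A.2 and A.3. The lower bound is positive, so Propositions 3 and 4 make both inequalities of Theorem 1 strict for the score version when $d\ge2$.

## 5 Conclusion and Outlook

The ordering of linear, MLP-based and Kolmogorov-Arnold attention follows from two inclusions between sets of score vectors. The same ordering therefore holds for any loss that depends only on the scores and the target. The proof also shows that KAA's zero error relies on the match between the spline supports and the entries of $\mathbf P$. A natural next question is how the families compare when the spline grid is chosen independently of the data.

## A Supplementary Proofs for Section 4.2

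Throughout, $d\ge2$, $m=N-d+1$, and $\mathbf 1$ is the all-ones vector. For $j\le m$ we have $\mathbf P_{j,k}=j+k-1$, so the first $m$ rows are equally spaced on a line.

### A.1 Details for the Linear Lower Bound

*Proof of Proposition 3.* Let $T=N(N+1)/2$. Define $g_j=j-(m+1)/2$ for $j\le m$ and $g_j=0$ otherwise, so that $g\perp\mathbf 1$ and $\|g\|^2=Q_m$. Every column of $\mathbf P$ has inner product $T$ with $\mathbf 1$ and $Q_m$ with $g$. Hence

$$u=\mathbf 1/T-g/Q_m$$

is orthogonal to $V(\mathcal S_{\rm LT})$. The reversed ranking $y_j=N+1-j$ has $\langle u,y\rangle=2$. By Cauchy–Schwarz, $\|y-z\|^2\ge4/\|u\|^2$ for all $z\in V(\mathcal S_{\rm LT})$. This exceeds $Q_N$, because

$$Q_N\|u\|^2=\frac{N-1}{3(N+1)}+\frac{Q_N}{Q_m}\le\frac13+\Big(\frac{N-1}{m-1}\Big)^3=\frac13+\Big(1+\frac1d\Big)^3\le\frac13+\frac{27}8<4.\qquad∎$$

### A.2 Details for the MLP Upper Bound

*Proof of the upper bound in Proposition 4.* For $1\le k<d$, the unit $\mathrm{ReLU}(x_k-x_{k+1})$ has score vector $(N-1)e_{N+1-k}$. The unit $\mathrm{ReLU}(x_2-x_1)$ has score vector $\mathbf 1-e_N$. These $d$ units span all vectors that are constant on the first $m$ coordinates.

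Given $y\in\Pi$, take $z_j=\mu=(N+1)/2$ for $j\le m$ and $z_j=y_j$ otherwise. Then

$$\|y-z\|^2=Q_N-\sum_{j>m}(y_j-\mu)^2\le Q_N-Q_{d-1}.$$

The last step holds because any integers $v_1<\dots<v_r$ satisfy

$$\sum_i(v_i-\mu)^2\ge\frac1r\sum_{i<j}(v_j-v_i)^2\ge\frac1r\sum_{i<j}(j-i)^2=Q_r.\qquad∎$$

### A.3 Details for the MLP Lower Bound

We choose a target whose second differences alternate in sign, and show that each hidden unit can match that sign at no more than one position.

*Proof of the lower bound in Proposition 4.* First let $d\ge3$. Write $m=2n+1$, where $n=d(d-1)/2\ge d$, and index the first $m$ rows by $t=-n,\dots,n$. For $t\in I=\{1-n,\dots,n-1\}$, let $Df_t=f_{t-1}-2f_t+f_{t+1}$.

**The Target.** Set

$$y_t=\mathbb 1[t\ge0]+\begin{cases}|t|,&t\text{ even},\\ N-|t|,&t\text{ odd}.\end{cases}$$

Even indices receive distinct values in $[1,n+1]$, and odd indices receive distinct values in $[N-n,N]$. These intervals are disjoint, so $y$ extends to an element of $\Pi$. The numbers $a_t=(-1)^tDy_t/4$ are

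$$a_0=\frac N2-\frac34,\qquad a_{-1}=\frac N2-\frac54,\qquad a_t=\frac N2-|t|\quad\text{otherwise}.$$

All are at least $d/2+1$, and the three largest occur at $t=-1,0,1$.

Let $S$ be the sum of all but the $d$ largest of the $a_t^2$. For $t\ge2$ and $i=N-2t$, we have $a_t^2+a_{-t}^2=i^2/2=Q_{i+1}-Q_{i-1}$. If $d$ is odd, $S$ consists of the pairs with $(d+1)/2\le t\le n-1$. If $d$ is even, it consists of the pairs with $d/2<t\le n-1$ and one term $(N-d)^2/4\ge Q_{N-d}-Q_{N-d-1}$. In both cases, telescoping gives

$$S\ge Q_{N-d}-Q_{d+1}=Q_{N-d}-Q_{d-1}-N/2. \tag{3}$$

**The Residual.** Let $z\in V(\mathcal S_{\rm MLP})$ and $r=y-z$. On the first $m$ rows, $z_t$ is a sum of $d$ terms $w_k\mathrm{ReLU}(\alpha_kt+\beta_k)$. The second differences of one term have a single sign and are supported on at most two consecutive indices. After multiplication by $(-1)^t$, at most one of them is positive. We can therefore choose $E\subset I$ with $|E|=d$ such that, on $I\setminus E$, we have $(-1)^tDz_t\le0$ and hence $(-1)^tDr_t\ge4a_t$.

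Let $b_t=a_t$ on $I\setminus E$ and $b_t=0$ at all other integers. Put

$$c_t=\frac{b_{t-1}+2b_t+b_{t+1}}4,\qquad J=\sum_t(b_{t+1}-b_t)^2.$$

The sequence $c$ is supported in $[-n,n]$, and convexity gives $\|c\|^2\le\sum_t\big(\tfrac{b_t+b_{t+1}}2\big)^2=\|b\|^2-J/4$. Summing by parts,

$$\|b\|^2\le\frac14\sum_{t\in I}(-1)^tb_t\,Dr_t=-\sum_{|t|\le n}(-1)^tc_tr_t\le\frac{\|c\|^2+\|r\|^2}2.$$

Thus $\|r\|^2\ge\|b\|^2+J/4$. By Formula 3, it remains to show that $\|b\|^2+J/4\ge S+N/2$. There are two cases.

- *Some $t\in\{-1,0,1\}$ lies outside $E$.* Then $\sum_{i\in E}a_i^2+a_t^2$ is at most the sum of the $d+1$ largest squares, and the last of those is at most $(N/2-2)^2$. Hence
$$\|b\|^2-S\ge\Big(\frac N2-\frac54\Big)^2-\Big(\frac N2-2\Big)^2=\frac{3N}4-\frac{39}{16}.$$
The two ends of the support of $b$ give $J\ge2$. This suffices because $N\ge9$.

- *All of $-1,0,1$ lie in $E$.* Let $-p$ and $q$ be the nearest integers outside $E$ on either side of $0$. Then $p,q\ge2$ and $p+q\le d+1$, so both $-p$ and $q$ lie in $I$. At the ends of this central gap, $b$ has jumps of sizes $N/2-p$ and $N/2-q$. At each outer end of its support, it has a jump of size at least $d/2+1$. These four sizes total at least $N+1$, so $J\ge(N+1)^2/4\ge2N$. This suffices because $\|b\|^2\ge S$.

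**Dimension Two.** For $d=2$, the rows are $(1,2),(2,3),(3,4),(4,1)$ and the claimed bound is $1/2$. Take $y=(3,1,4,2)$, and suppose that some MLP score vector $z$ has residual $r=y-z$ with $\|r\|<1$. Then every $z_j$ is positive.

If both output weights are nonnegative, the score is convex and positively homogeneous. From $10\mathbf P_3=13\mathbf P_2+\mathbf P_4$ we get $10z_3\le13z_2+z_4$, so $10r_3-13r_2-r_4\ge25>\sqrt{270}$.

If one output weight is negative, the other unit must be active on all four rows, so the score agrees there with a concave function. From $\mathbf P_1+\mathbf P_3=2\mathbf P_2$ we get $z_1+z_3\le2z_2$, so $r_1-2r_2+r_3\ge5>\sqrt6$.

In either case, Cauchy–Schwarz contradicts $\|r\|<1$. ∎
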